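\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Simple Proof of the Fast Convergence Rates of MiG\\ without a Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MiG algorithm of Zhou, Shang and Cheng minimizes a strongly convex composite finite sum with $\mathcal{O}((n+\sqrt{\kappa n})\log(1/\epsilon))$ gradient evaluations. Its analysis, like those of related accelerated methods, isolates the gradient noise and controls it with a variance bound. We give a proof in which the gradient noise is never estimated. The gradient estimator is the slope of a random affine function that lies below a fixed quadratic, and it suffices to evaluate this function at a suitably shifted snapshot. The proof consists of one short lemma and one recursion, with no distinction between well-conditioned and ill-conditioned problems. It keeps the original algorithm, assumptions, parameters and constants, and it also yields the rate for non-strongly convex problems.
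\end{abstract}

\section{Introduction}

We study the composite finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\big\{F(x)\triangleq f(x)+g(x)\big\},\qquad f=\frac1n\sum_{i=1}^n f_i,
\end{equation}
in which the components $f_i$ are convex and $L$-smooth, and $g$ is $\sigma$-strongly convex and may be non-smooth. The condition number is $\kappa=L/\sigma$.

Variance reduced methods such as SVRG \citep{svrg,proxsvrg} and SAGA \citep{saga} reach accuracy $\epsilon$ with $\mathcal{O}((n+\kappa)\log(1/\epsilon))$ component gradients. Katyusha \citep{katyusha} lowers this to $\mathcal{O}((n+\sqrt{\kappa n})\log(1/\epsilon))$. The main theorem of \citet{mig} states that the same complexity is attained by MiG, which updates a single vector in its inner loop.

Several later works simplify or unify accelerated variance reduction by changing the algorithm. ASVRG \citep{asvrg} uses uniform averages and restarts, and Varag \citep{varag} has one parameter policy for all $\sigma\ge0$. L-Katyusha \citep{loopless} replaces the outer loop by a coin flip, and VRADA \citep{vrada} combines the coupling of MiG with dual averaging. \citet{joulani} proceed through online learning, and \citet{driggs} through bounds on the bias and mean squared error of the estimator.

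The analyses of Katyusha, MiG, Varag, L-Katyusha and VRADA share one central step. For the SVRG estimator $\tilde\nabla$ at a point $y$ with snapshot $w$, they use the variance bound
\begin{equation}\label{variance}
\E\norm{\tilde\nabla-\nabla f(y)}^2\le 2L\big(f(w)-f(y)-\langle\nabla f(y),w-y\rangle\big).
\end{equation}
The surrounding calculation must first produce the left side of \eqref{variance} and then cancel the inner product on its right side. This suggests a question:

\medskip
\textbf{Can the accelerated rate be proved without estimating the gradient noise?}
\medskip

We show that it can. The resulting proof has three properties:
\begin{itemize}
\item \textbf{Simple.} It compares function values, starting from the definitions of convexity and smoothness. It uses neither \eqref{variance}, nor co-coercivity, nor Young's inequality. No norm of a gradient appears in it.
\item \textbf{Uniform.} One recursion covers all values of $\kappa$. The same recursion gives the rate for non-strongly convex problems.
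\item \textbf{At full strength.} It applies to MiG as published and recovers the constants of the original analysis.
\end{itemize}
Table~\ref{comparison} compares it with the original proof and with two analyses that were designed for simplicity.

\begin{table}[t]
\centering
\caption{Some proofs of the $\mathcal{O}((n+\sqrt{\kappa n})\log(1/\epsilon))$ complexity.}
\label{comparison}
\medskip
\begin{tabular}{lcccc}
\toprule
Analysis & Algorithm & Non-smooth $g$ & Lemmas & Uses \eqref{variance}\\
\midrule
\citet{mig} & MiG & yes & 3 & yes\\
\citet{loopless} & L-Katyusha & no & 5 & yes\\
\citet{vrada} & VRADA & yes & 5 & yes\\
This paper & MiG & yes & 1 & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations}

The norm $\norm{\cdot}$ is Euclidean. The tangent of a differentiable function $h$ at $a$ is the affine function
\[
T_ah(z)\triangleq h(a)+\langle\nabla h(a),z-a\rangle .
\]
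By definition, $h$ is convex and $L$-smooth if
\begin{equation}\label{sandwich}
T_ah(z)\le h(z)\le T_ah(z)+\frac L2\norm{z-a}^2\qquad\text{for all }a,z\in\R^d.
\end{equation}
If every $f_i$ satisfies \eqref{sandwich}, then so does their average $f$.

A function $h$ is $\lambda$-strongly convex if $h-\frac\lambda2\norm{\cdot}^2$ is convex. Then $h(z)\ge h(a)+\langle\mathcal G,z-a\rangle+\frac\lambda2\norm{z-a}^2$ for every subgradient $\mathcal G$ at $a$. Taking $\mathcal G=0$ gives
\begin{equation}\label{growth}
h(a)+\frac\lambda2\norm{z-a}^2\le h(z)\qquad\text{if $a$ minimizes $h$.}
\end{equation}

Throughout, $g:\R^d\to\R\cup\{+\infty\}$ is lower semicontinuous and finite at the initial point $x_0$. We write $x^*$ for a minimizer of $F$ and $\Delta_0=F(x_0)-F(x^*)$. The oracle complexity is the number of component gradients evaluated to reach an expected error $\epsilon$, where $0<\epsilon\le\Delta_0/2$. We consider the two settings of \citet{mig}.

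\begin{assumption}[Strongly Convex]\label{sc}
Every $f_i$ satisfies \eqref{sandwich}, and $g$ is $\sigma$-strongly convex with $\sigma>0$.
\end{assumption}

\begin{assumption}[Non-strongly Convex]\label{nsc}
Every $f_i$ satisfies \eqref{sandwich}, $g$ is convex, and $x^*$ exists. In this case we put $\sigma=0$.
\end{assumption}

\section{A Simple Analysis of MiG}\label{main}

This section states the results and explains the idea. Complete proofs are in the Supplementary Material.

\subsection{Strongly Convex Objectives}

\begin{algorithm}[t]
\caption{MiG \citep{mig}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, epoch length $m$, step size $\eta$, coupling weight $\theta$.
\STATE $\tilde x_0=x^1_0=x_0$, \quad $\omega=1+\eta\sigma$, \quad $W=\sum_{j=1}^{m}\omega^{j-1}$;
\FOR{$s=1,\dots,S$}
\STATE Compute $\nabla f(\tilde x_{s-1})$;
\FOR{$j=1,\dots,m$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past;
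\STATE $y=\theta x^s_{j-1}+(1-\theta)\tilde x_{s-1}$;
\STATE $\tilde\nabla=\nabla f_i(y)-\nabla f_i(\tilde x_{s-1})+\nabla f(\tilde x_{s-1})$;
\STATE $x^s_j=\argmin_z\big\{\langle\tilde\nabla,z\rangle+g(z)+\frac1{2\eta}\norm{z-x^s_{j-1}}^2\big\}$;
\ENDFOR
\STATE $\tilde x_s=\frac1W\sum_{j=1}^m\omega^{j-1}\big(\theta x^s_j+(1-\theta)\tilde x_{s-1}\big)$, \quad $x^{s+1}_0=x^s_m$;
\ENDFOR
\STATE \textbf{return} $\tilde x_S$.
\end{algorithmic}
\end{algorithm}

MiG is recalled in Algorithm~\ref{alg}. Consider an inner step from $x$ to $x^+$ with snapshot $w$, and let
\begin{equation}\label{coupling}
y=\theta x+(1-\theta)w,\qquad y^+=\theta x^++(1-\theta)w.
\end{equation}
We write $\E_i$ for the expectation over the index drawn in this step, given the past. The proof rests on three observations.

\begin{itemize}
\item \textit{An affine model.} Applying the SVRG formula to tangents gives $\ell=T_yf_i-T_wf_i+T_wf$. This affine function has slope $\tilde\nabla$, so $x^+$ is a proximal step on $\ell+g$.
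\item \textit{Two properties of the model.} At a fixed point, $\ell$ is an unbiased estimate of $T_yf$. At every point, including points that depend on $i$, it lies below the quadratic $T_wf+\frac L2\norm{\cdot-w}^2$.
\item \textit{A shifted snapshot.} Unbiasedness cannot be used at $y^+$, which depends on $i$, but it can be used at $\E_iy^+$. We therefore write $\E_iy^+=\theta x^++(1-\theta)w'$, which defines a random point $w'$ with mean $w$. The proximal step controls $\ell(x^+)$, and the quadratic controls $\ell(w')$.
\end{itemize}

This leads to Theorem~1 of \citet{mig}, which we state with an explicit error bound.

\begin{theorem}[Strongly Convex]\label{thm1}
Let Assumption~\ref{sc} hold, let $m\ge1$, and run Algorithm~\ref{alg} with
\begin{equation}\label{params}
\theta=\min\Big\{\sqrt{\frac m{3\kappa}},\,\frac12\Big\},\qquad \eta=\frac1{3L\theta}.
\end{equation}
Then
\[
\E F(\tilde x_S)-F(x^*)\le3\,(1+\theta)^{-S}\Delta_0 .
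\]
For $m=\Theta(n)$, the oracle complexity is therefore
\[
\begin{cases}
\mathcal O\big(\sqrt{\kappa n}\,\log(\Delta_0/\epsilon)\big)&\text{if } m/\kappa\le3/4,\\[2pt]
\mathcal O\big(n\log(\Delta_0/\epsilon)\big)&\text{if } m/\kappa>3/4,
\end{cases}
\]
that is, $\mathcal O\big((n+\sqrt{\kappa n})\log(\Delta_0/\epsilon)\big)$ in all cases.
\end{theorem}

The choice \eqref{params} is exactly that of Table~2 in \citet{mig}. It gives $\eta=1/\sqrt{3\sigma mL}$ when $m/\kappa\le3/4$, and $\eta=2/(3L)$ otherwise.

\subsubsection{Comparison with Related Proofs}

The original proof splits several inner products to isolate $\langle\nabla f(y)-\tilde\nabla,x^+-x\rangle$ and bounds this term by Young's inequality with a free parameter. It then quotes \eqref{variance} from \citet{katyusha} and tunes the parameter to cancel the remaining inner product. The bound \eqref{variance} in turn rests on the co-coercivity inequality \citep[Theorem~2.1.5]{nesterov}
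\[
\norm{\nabla f_i(y)-\nabla f_i(w)}^2\le2L\big(f_i(w)-T_yf_i(w)\big).
\]

These steps can be dropped because two of them undo each other. Co-coercivity is obtained by minimizing, over all points, the gap between our quadratic and $\ell$; this is essentially its textbook proof. The minimization converts an inner product into a squared gradient norm, and Young's inequality converts it back. We evaluate the gap at the single point $w'$ and make neither conversion. There is then no noise term to isolate, no parameter to tune and no inner product to cancel.

The passage from one epoch to the final rate is also shorter. The original treats the two ranges of $m/\kappa$ separately and differentiates an auxiliary function in the first. Here both ranges follow from the inequality $m\eta\sigma\ge\theta$.

Several ingredients are borrowed. The one-step inequality in Lemma~\ref{step}, its step size condition and the potential $\Phi_s$ used below all occur in \citet{mig}, who build on \citet{katyusha}. Their two proximal lemmas amount to the standard fact \eqref{growth}. Splitting a tangent along a convex combination is the usual argument for deterministic accelerated methods \citep{at,tseng}. Affine corrections of a component function appear in DANE \citep{dane}, and random models of $f$ appear in the estimate sequences of \citet{km} and \citet{vrada}. One potential for all condition numbers is used, for example, by \citet{loopless}. Our contribution is the shifted snapshot, which lets the deterministic argument go through for a stochastic step. We have not seen it in earlier work.

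\subsection{Non-strongly Convex Objectives}

The variant MiG\textsuperscript{NSC} is Algorithm~\ref{alg} with $\omega=1$ and with $\theta=\frac2{s+4}$ and $\eta=\frac1{4L\theta}$ in epoch $s$. Its guarantee, Theorem~2 of \citet{mig}, needs no further lemma.

\begin{theorem}[Non-strongly Convex]\label{thm2}
Under Assumption~\ref{nsc}, \textup{MiG\textsuperscript{NSC}} satisfies, for $S\ge1$,
\[
\E F(\tilde x_S)-F(x^*)\le\frac{15\Delta_0+8L\norm{x_0-x^*}^2/m}{(S+4)^2}.
\]
For $m=\Theta(n)$, its oracle complexity is $\mathcal O\big(n\sqrt{\Delta_0/\epsilon}+\sqrt{nL\norm{x_0-x^*}^2/\epsilon}\big)$.
\end{theorem}

\section{Conclusion}

The accelerated rates of MiG follow from two properties of an affine model of $f$: it is unbiased, and it lies below the quadratic upper bound at the snapshot. Shifting the snapshot lets us use both directly, so no bound on the variance of the gradient estimator is needed. The sparse and asynchronous variants in \citet{mig} use a different estimator and are not treated here.

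\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{A Useful Lemma}

\begin{lemma}[One Step]\label{step}
Let Assumption~\ref{sc} or~\ref{nsc} hold, and let $\theta\in(0,1)$ and $\eta>0$ satisfy
\begin{equation}\label{stepsize}
L\theta\Big(1+\frac1{1-\theta}\Big)\le\frac1\eta .
\end{equation}
Then, in the notation of \eqref{coupling}, every inner step satisfies
\[
\E_iF(y^+)-F(x^*)\le(1-\theta)\big(F(w)-F(x^*)\big)+\frac\theta{2\eta}\Big(\norm{x-x^*}^2-\omega\,\E_i\norm{x^+-x^*}^2\Big).
\]
\end{lemma}

\begin{proof}
The affine function $\ell=T_yf_i-T_wf_i+T_wf$ has slope $\tilde\nabla$, and $\E_i\ell(z)=T_yf(z)$ for each fixed $z$. By \eqref{sandwich} we have $T_yf_i\le f_i\le T_wf_i+\frac L2\norm{\cdot-w}^2$. Hence
\[
\ell(z)\le T_wf(z)+\frac L2\norm{z-w}^2\qquad\text{for all $i$ and all $z$.}
\]
Apply this at $w'=w-\frac\theta{1-\theta}(x^+-\E_ix^+)$, and put $\delta=\E_i\norm{x^+-x}^2$. We have $\E_iw'=w$. Also $\E_i\norm{x^+-\E_ix^+}^2\le\delta$, since the mean minimizes the expected squared distance. Therefore
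\begin{equation}\label{shift}
\E_i\ell(w')\le f(w)+\frac{L\theta^2}{2(1-\theta)^2}\,\delta .
\end{equation}
It follows that
\begin{align*}
\E_if(y^+)&\overset{(a)}{\le}T_yf(\E_iy^+)+\frac{L\theta^2}2\,\delta\\
&\overset{(b)}{=}\theta\,\E_i\ell(x^+)+(1-\theta)\,\E_i\ell(w')+\frac{L\theta^2}2\,\delta\\
&\overset{(c)}{\le}\theta\,\E_i\ell(x^+)+(1-\theta)f(w)+\frac\theta{2\eta}\,\delta ,
\end{align*}
where $(a)$ is \eqref{sandwich} for $f$ with $y^+-y=\theta(x^+-x)$, $(b)$ is the unbiasedness of the affine function $\ell$ at the fixed point $\E_iy^+=\theta x^++(1-\theta)w'$, and $(c)$ combines \eqref{shift} with \eqref{stepsize}.

Adding $g(y^+)\le\theta g(x^+)+(1-\theta)g(w)$ in expectation gives
\[
\E_iF(y^+)\le(1-\theta)F(w)+\theta\,\E_iM(x^+),\qquad\text{where } M=\ell+g+\frac1{2\eta}\norm{\cdot-x}^2 .
\]
The function $M$ is $(\omega/\eta)$-strongly convex, and $x^+$ is its minimizer. So \eqref{growth} and $\E_i\ell(x^*)=T_yf(x^*)\le f(x^*)$ give
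\[
\E_iM(x^+)+\frac\omega{2\eta}\E_i\norm{x^+-x^*}^2\le\E_iM(x^*)\le F(x^*)+\frac1{2\eta}\norm{x-x^*}^2 .
\]
The last two displays prove the lemma.
\end{proof}

\section{Proofs for Section~\ref{main}}

In both theorems $\theta\le\frac12$ and $3L\theta\le1/\eta$, so \eqref{stepsize} holds. Let
\[
\Delta_s=\E F(\tilde x_s)-F(x^*),\qquad R_s=\tfrac12\,\E\norm{x^{s+1}_0-x^*}^2 .
\]
Multiply Lemma~\ref{step} for step $j$ of epoch $s$ by $\omega^{j-1}$, take full expectations, and sum over $j=1,\dots,m$. The distances telescope. Since $\tilde x_s$ is the average of the points $y^+$ with these weights, convexity of $F$ gives
\begin{equation}\label{epoch}
W\Delta_s+\omega^m\,\frac\theta\eta R_s\le(1-\theta)W\Delta_{s-1}+\frac\theta\eta R_{s-1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}

By \eqref{params}, $m\eta\sigma=\frac m{3\kappa\theta}\ge\theta$, so $\omega^m\ge1+m\eta\sigma\ge1+\theta$. Also $1\ge(1+\theta)(1-\theta)$. Thus \eqref{epoch} implies
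\[
(1+\theta)\,\Phi_s\le\Phi_{s-1},\qquad\text{where }\Phi_s=(1-\theta)W\Delta_s+\frac\theta\eta R_s .
\]
By \eqref{growth} for $F$ we have $\sigma R_0\le\Delta_0$, and so $\frac\theta\eta R_0\le m\sigma R_0\le W\Delta_0$. Therefore
\[
\Delta_S\le\frac{(1+\theta)^{-S}\,\Phi_0}{(1-\theta)W}\le\Big(1+\frac1{1-\theta}\Big)(1+\theta)^{-S}\Delta_0\le3\,(1+\theta)^{-S}\Delta_0 .
\]
As $1+\theta\ge2^\theta$, the error is at most $\epsilon$ after $\lceil\theta^{-1}\log_2(3\Delta_0/\epsilon)\rceil$ epochs. Each epoch evaluates $n+2m$ gradients, and $\theta^{-1}=\max\{\sqrt{3\kappa/m},\,2\}$. With $m=\Theta(n)$ this gives the stated complexities. \qed

\medskip
\noindent\textit{Remark.} The same lines recover the finer constants found inside the original proof. The factor $1+\theta$ may be replaced by $\rho=\min\{\omega^m,(1-\theta)^{-1}\}$. Using $\frac\theta\eta R_0\le\frac{\theta}{m\eta\sigma}W\Delta_0$ then gives
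\[
\Delta_S\le\Big(1+\frac\theta{(1-\theta)m\eta\sigma}\Big)\rho^{-S}\Delta_0 .
\]
If $m/\kappa\le3/4$, then $\omega^m\le e^\theta\le(1-\theta)^{-1}$, so $\rho=\omega^m$. Otherwise $\rho\ge3/2$. These are the two rates obtained by \citet{mig}, with the same prefactors.

\subsection{Proof of Theorem~\ref{thm2}}

Here $\omega=1$, $W=m$ and $\theta/\eta=4L\theta^2$, with $\theta=\frac2{s+4}$. Multiplying \eqref{epoch} by $(s+4)^2/m$ gives
\[
(s+4)^2\Delta_s+\frac{16L}mR_s\le(s+2)(s+4)\Delta_{s-1}+\frac{16L}mR_{s-1}.
\]
Since $(s+2)(s+4)\le(s+3)^2$, these inequalities chain together to give $(S+4)^2\Delta_S\le15\Delta_0+\frac{16L}mR_0$, which is the stated bound. Solving for $S$ and multiplying by the cost $n+2m$ of an epoch gives the complexity. \qed

\end{document}
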